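# Solving Conditional Moment Restrictions at Optimal Rates with an Inaccurate First Stage

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variables make it possible to learn decision policies from confounded offline data by solving a conditional moment restriction (CMR). Two-stage CMR estimators first learn a conditional distribution, and their guarantees usually require this first stage to be accurate. In particular, the $N^{-1/2}$ guarantee of Shao (2026) asks for a first-stage error of $o(N^{-1/4})$ and covers only parametric targets. We determine how accurate the first stage has to be. Firstly, we give an estimator based on pairwise tests, with a finite-sample guarantee for general function classes. It attains the parametric rate whenever the first-stage error is below the strength of the instrument, and this constant threshold is exact. Secondly, we find the minimax rate for nonparametric targets when the first stage is a black box of given accuracy. Finally, we find the minimax rate in terms of both sample sizes and the smoothness of the first stage, and attain it in closed form. The classical nonparametric rate persists for much rougher first stages than earlier analyses allow, and gives way to a new rate beyond an explicit threshold.

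## 1 Introduction

Offline datasets often contain *hidden confounders*, which move both the recorded action and its outcome. An airline that regresses sales on past prices, for example, mixes the effect of price with that of unrecorded demand (Hartford et al., 2017). An *instrumental variable* (IV), such as the cost of fuel, separates the two. The causal function $f_0$ then solves a *conditional moment restriction* (CMR),
$$\mathbb E[Y-f_0(X)\mid C]=0. \tag{1}$$

Two-stage estimators learn the conditional distribution of $X$ given $C$ and then solve an estimated version of (1). The first stage can be much harder than the problem of interest, since the instrument may be high-dimensional and its effect irregular. Shao (2026, Chapter 4) addresses this with DML-CMR, an estimator motivated by double machine learning. Its main guarantee, Theorem 4.8 of that work, states an $N^{-1/2}$ rate from $N$ samples when $f_0$ is parametric and two nuisance functions are learnt at the rate $o(N^{-1/4})$. The nonparametric case is left open.

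In this paper, we use the first stage only to choose which moment to test. Every such moment vanishes at $f_0$, so an inaccurate first stage costs power but causes no bias.

**Main Contributions.**

- We propose T-CMR, a tournament estimator with a finite-sample guarantee for any bounded function class and any first stage (Theorem 3.3).
- For parametric targets, T-CMR converges at the rate $N^{-1/2}$ once the first-stage error $\epsilon$ is below the instrument strength $\sigma$ (Theorem 3.4). The first stage need not be consistent. At $\epsilon=\sigma$, no estimator is uniformly consistent (Proposition 3.5).
- For a target of smoothness $\beta$ in dimension $d$, with ill-posedness of degree $a$ and a black-box first stage of error $\epsilon$, the minimax rate is $\max\{N^{-\beta/(2\beta+2a+d)},\epsilon^{\beta/a}\}$ (Theorem 3.7).
- With $n$ second-stage and $m\ge n$ first-stage samples, and a first stage of effective dimension $q\ge d$, the minimax rate is
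$$\max\Big\{n^{-\frac{\beta}{2\beta+2a+d}},\ (mn)^{-\frac{\beta}{2\beta+4a+d+q}}\Big\}.$$
It is attained by solving one linear system (Theorem 3.9).

The last two rates are proved to be minimax for $\beta,a>d/2$.

### 1.1 Literature Review

**Parametric CMR problems.** For a fixed distribution and a smooth parameterisation, $N^{-1/2}$ rates are classical (Newey, 1990; Domínguez and Lobato, 2004). Using a first stage fitted on separate data as an instrument is the split-sample idea of Angrist and Krueger (1995), developed for machine learning in linear models by Chen, Chen and Lewis (2020). Our parametric result adds a finite-sample bound for nonlinear, possibly non-differentiable models with an arbitrary given first stage, together with its exact threshold.

**Nonparametric IV regression.** Hall and Horowitz (2005), Chen and Reiss (2011) and Chen and Christensen (2018) established minimax rates in regimes where the first stage does not affect the rate. Dikkala et al. (2020) treated general function classes by testing moments adversarially, and the approximation error of their test class enters the bound additively. Kim et al. (2025) made first-stage smoothness explicit. They obtain the classical rate with $m\asymp n$, up to logarithms, under a maximal smoothness condition, which is $q=d$ in our notation. Kang et al. (2026) prove optimality in $n$ given enough auxiliary samples. Meunier et al. (2024) ask how many first-stage samples kernel IV needs, and Baquet and Van Bever (2026) list lower bounds in both sample sizes as an open problem. Theorem 3.9 gives such bounds for Sobolev classes. Rates with two noise levels are known in the different model where an operator is observed in white noise (Efromovich and Koltchinskii, 2001).

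**Debiasing and many instruments.** Ghassami et al. (2025) make the bias due to a black-box first stage second order. Meunier et al. (2025) control the ill-posedness of learnt linear features when the operator error is small relative to the last retained singular value, which is the closest precedent we know for the mechanism in Theorem 3.7. The variance term behind Theorem 3.9 is familiar from jackknife IV with a fixed number of regressors (Chao et al., 2012), and Mikusheva and Sun (2022) give a related impossibility result for linear models. Van der Laan et al. (2025) extend jackknife IV to nonparametric targets with discrete instruments.

**Techniques.** Estimation by pairwise tests is due to Le Cam (1973) and Birgé (2006). The black-box minimax formulation follows Balakrishnan et al. (2023). Our lower bounds combine Assouad's method with mixtures over cells in the manner of Robins et al. (2009).

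## 2 Problem Formulation

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the supremum over the whole domain. We let $\|u\|_2=\mathbb E[u(C)^2]^{1/2}$, whereas $\|\cdot\|_{L^2}$ refers to Lebesgue measure. Constants hidden by $\lesssim$ and $\asymp$ depend only on the fixed parameters of the model and on the wavelet bases.

### 2.1 Conditional Moment Restrictions

We observe a *second-stage sample* of $n$ i.i.d. triples $(Y,X,C)$ satisfying (1), with empirical mean $\widehat{\mathbb E}_n$. We also observe an independent *first-stage sample* of $m$ i.i.d. pairs $(X,C)$, with empirical mean $\widehat{\mathbb E}'_m$. Splitting one dataset of size $N$ in half gives $m=n=N/2$.

Let $F_0(\cdot\mid c)$ be the conditional distribution of $X$, and let $Th(c)=\mathbb E[h(X)\mid C=c]$. A *first stage* is any conditional distribution $\widehat F$ obtained independently of the second-stage sample. We condition on it and write $\widehat Th(c)=\int h(x)\,\widehat F(dx\mid c)$.

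**Assumption 2.1** (Boundedness). The function $f_0$ lies in a known class $\mathcal F$. Moreover, $|Y|\le B$ and $\|f\|_\infty\le B$ for all $f\in\mathcal F$.

### 2.2 Offline IV Bandit

Here $X=(W,A)$ consists of a context and an action, $C=(W,Z)$ consists of the context and an IV, and $Y$ is the reward. A policy $\pi$ has value $V(\pi)=\mathbb E_{W\sim\mathbb P_{\rm test}}[f_0(W,\pi(W))]$, where the test distribution is arbitrary. Its suboptimality is $\mathrm{subopt}(\pi)=\sup_{\pi'}V(\pi')-V(\pi)$.

## 3 Solving Conditional Moment Restrictions with Pairwise Tests

DML-CMR minimises the cross-fitted mean of $(\widehat s(C)-\widehat Tf_\theta(C))^2$ over $\theta$, where $\widehat s$ estimates $\mathbb E[Y\mid C]$. We begin by showing that a different estimator is needed. All omitted proofs are in the Appendix.

**Proposition 3.1.**

(a) If $\theta_0$ is an interior point at which the population loss $\|T(f_\theta-f_{\theta_0})\|_2^2$ is differentiable, then its Jacobian $J_0$ there is zero.

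(b) There is an identified one-parameter linear model with the following property. For each $\epsilon\in(0,1/2]$, there is an $\widehat F$ within total variation distance $\epsilon$ of $F_0$ for which DML-CMR, with exact $\widehat s$, has error at least $\epsilon/2$ on every dataset.

By (a), the condition in Shao (2026) that $J_0$ has singular values bounded away from zero cannot hold as written. We replace it by $\|T(f_\theta-f_{\theta_0})\|_2\ge\sigma|\theta-\theta_0|$, which is the inequality derived from it in the proof of Proposition 4.11 of that work. By (b) with $\epsilon=N^{-1/3}$, nuisance errors of order $o(N^{-1/4})$ do not then give DML-CMR the rate $N^{-1/2}$. The reason is that its loss is orthogonal to the nuisances, whereas a minimiser needs the gradient of the loss to be orthogonal (Foster and Syrgkanis, 2023).

### 3.1 A Pairwise Score

To compare candidates $f$ and $f'$, we take the residual at their midpoint and use their predicted difference as the instrument:
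$$\psi(f,f')=\Big(Y-\frac{f(X)+f'(X)}2\Big)\,\widehat T(f-f')(C).$$
We say that $f$ *beats* $f'$ if $\widehat{\mathbb E}_n[\psi(f,f')]\ge0$. Since $\psi$ is antisymmetric, at least one member of each pair beats the other. The power of this test is governed by the following quantity.

**Definition 3.2** (First-stage gain). The gain of $\widehat F$ in the direction $h$ is
$$\Gamma(h)=\max_{0\le\tau\le1}\Big\{\|Th\|_2^2-\|Th-\tau\widehat Th\|_2^2\Big\}.$$

The expression in braces equals $\mathbb E[h(X)^2]-\mathbb E[(h(X)-\tau\widehat Th(C))^2]$. Thus $\Gamma(h)$ measures how much better the shrunken first stage predicts $h(X)$ than the constant zero does.

### 3.2 A Tournament Estimator for CMR Problems: T-CMR

> **Algorithm 1: T-CMR**
>
> **Input:** the second-stage sample, a first stage $\widehat F$, a finite set $\mathcal F_n\subseteq\mathcal F$ and a pseudometric $\mathrm{dist}$ on it.
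>
> 1. Compute $\widehat{\mathbb E}_n[\psi(f,f')]$ for all $f,f'\in\mathcal F_n$.
> 2. For each $f$, let $\mathrm{rad}(f)=\max\{\mathrm{dist}(f,f'):f'\in\mathcal F_n\text{ beats }f\}$.
>
> **Output:** a minimiser $\widehat f$ of $\mathrm{rad}$ over $\mathcal F_n$.

The set $\mathcal F_n$ is typically a net of $\mathcal F$, and $\mathrm{dist}$ is the distance in which a guarantee is wanted. No outcome regression $\widehat s$ is fitted.

### 3.3 Theoretical Analysis

**Theorem 3.3** (Convergence of T-CMR). Let Assumption 2.1 hold, fix any $f^*\in\mathcal F_n$, and let $\eta=\|T(f^*-f_0)\|_2$. For each $f\in\mathcal F_n$,
$$\mathbb P(f\text{ beats }f^*)\le\exp\Big(-\frac{n\,(\Gamma(f^*-f)-8\eta^2)}{128B^2}\Big). \tag{2}$$
Moreover, $\mathrm{dist}(\widehat f,f^*)\le\mathrm{rad}(f^*)$. Consequently, for $\zeta\in(0,1)$, with probability at least $1-\zeta$,
$$\mathrm{dist}(\widehat f,f^*)\le\max\Big\{\mathrm{dist}(f,f^*):f\in\mathcal F_n,\ \Gamma(f^*-f)\le8\eta^2+\frac{128B^2\log(|\mathcal F_n|/\zeta)}{n}\Big\}.$$

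*Proof.* Let $h=f^*-f$, $\mu=\mathbb E[Th(C)\,\widehat Th(C)]$ and $v=\|\widehat Th\|_2^2$. Then $\Gamma(h)=2\tau\mu-\tau^2v$ for some $\tau\in[0,1]$. By (1), the variable $U=\psi(f^*,f)=(Y-f^*(X)+h(X)/2)\,\widehat Th(C)$ satisfies
$$\mathbb E U\ge\mu/2-\eta\sqrt v,\qquad |U|\le4B^2,\qquad\mathbb EU^2\le4B^2v.$$
Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, and $\tau\eta\sqrt v\le\tau^2v/8+2\eta^2$, we have
$$\log\mathbb E\,e^{-\tau U/(32B^2)}\le-\frac{\tau\mu/2-\tau\eta\sqrt v-\tau^2v/8}{32B^2}\le-\frac{\Gamma(h)-8\eta^2}{128B^2}.$$
The candidate $f$ beats $f^*$ exactly when $\widehat{\mathbb E}_nU\le0$, so Markov's inequality gives (2).

One of $\widehat f$ and $f^*$ beats the other. Hence $\mathrm{dist}(\widehat f,f^*)\le\max\{\mathrm{rad}(\widehat f),\mathrm{rad}(f^*)\}=\mathrm{rad}(f^*)$. The last claim follows by a union bound. ∎

We now specialise to $\mathcal F=\{f_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^{d_\theta}$ is bounded and $f_0=f_{\theta_0}$.

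**Theorem 3.4** (Parametric rate). Let Assumption 2.1 hold. Suppose that, for some $0<\gamma\le L$ and all $\theta\in\Theta$,
$$\|f_\theta-f_0\|_\infty\le L|\theta-\theta_0|,\qquad\Gamma(f_0-f_\theta)\ge\gamma^2|\theta-\theta_0|^2.$$
Run T-CMR on a maximal $\rho$-separated subset of $\Theta$ with the Euclidean distance. Then, with probability at least $1-\zeta$,
$$|\widehat\theta-\theta_0|\le\frac{16L^2\rho}{\gamma^2}+\frac{23B}{\gamma\sqrt n}\sqrt{d_\theta\log\Big(1+\frac{46B\sqrt{d_\theta}}{\gamma\rho\sqrt n}\Big)+\log\frac2\zeta}.$$
In particular, $\rho=n^{-1/2}$ gives the rate $n^{-1/2}$ without knowledge of any constant, and $\rho=B\gamma L^{-2}\sqrt{d_\theta/n}$ gives
$$|\widehat\theta-\theta_0|\le\frac{40B}{\gamma}\sqrt{\frac{d_\theta\log(47L^2/\gamma^2)+\log(2/\zeta)}{n}}. \tag{3}$$

The Lipschitz condition is the one Shao (2026) uses to bound the error of $f_{\widehat\theta}$. To interpret the gain condition, suppose that for all $\theta$,
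$$\|T(f_\theta-f_0)\|_2\ge\sigma|\theta-\theta_0|,\qquad\|(\widehat T-T)(f_\theta-f_0)\|_2\le\epsilon|\theta-\theta_0|. \tag{4}$$
Taking $\tau=1$ shows that the theorem applies with $\gamma^2=\sigma^2-\epsilon^2$ whenever $\epsilon<\sigma$. If $\epsilon_F$ is the root mean square over $C$ of the $L^1$ distance between $\widehat F(\cdot\mid C)$ and $F_0(\cdot\mid C)$, then we may take $\epsilon=L\epsilon_F$. The requirement $\epsilon_F=o(N^{-1/4})$ is therefore replaced by $\epsilon_F<\sigma/L$.

Both the threshold $\epsilon<\sigma$ and the factor $1/\gamma$ are optimal.

**Proposition 3.5** (Exact threshold). Let $0\le\epsilon\le\sigma\le1/8$ and $\gamma=\sqrt{\sigma^2-\epsilon^2}$. Consider $f_\theta(x)=\theta x$ with $\Theta=[-1,1]$ and $X,Y\in\{\pm1\}$. There is a first stage $\widehat F$ such that, for all $m,n$ and every estimator, some distribution satisfying (1) and (4) has
$$\mathbb P\Big(|\widehat\theta-\theta_0|\ge\min\Big\{1,\frac1{8\gamma\sqrt n}\Big\}\Big)\ge\frac14.$$

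### 3.4 Nonparametric Targets and Ill-posedness

Now let $X\in[0,1]^d$ and $C\in[0,1]^p$. Fix orthonormal boundary-corrected wavelet bases $\{\phi_\lambda\}$ and $\{\chi_\nu\}$ of the two Lebesgue $L^2$ spaces (Cohen et al., 1993). Write $|\lambda|\in\{0,1,\dots\}$ for the level of an index. Level 0 spans the coarsest scaling space and is rotated so that $\phi_0=\chi_0=1$. We use three standard properties, stated here for $[0,1]^d$.

- **(W1)** Level $j$ has $\asymp2^{jd}$ elements.
- **(W2)** $\sum_{|\lambda|=j}|\phi_\lambda(x)|\lesssim2^{jd/2}$ for all $x$.
- **(W3)** For large $j$, the cube splits into $\asymp2^{jd}$ congruent cells, each containing the support of a wavelet of level $j$.

For $h=\sum_\lambda h_\lambda\phi_\lambda$ and $r\in\mathbb R$, the Sobolev norm is $\|h\|_{H^r}^2=\sum_\lambda2^{2r|\lambda|}h_\lambda^2$, and likewise on $[0,1]^p$.

**Assumption 3.6** (Sobolev model). The restriction (1) holds and, for given $\beta>d/2$, $a\ge0$ and $M\ge1$:

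(a) $|Y|\le M$, $\|f_0\|_{H^\beta}\le M$, and $X$ and $C$ have marginal densities with values in $[1/M,M]$;

(b) $M^{-1}\|h\|_{H^{-a}}\le\|Th\|_2\le M\|h\|_{H^{-a}}$ for all $h\in L^2$.

Part (b) is the usual two-sided link condition (Chen and Reiss, 2011). Under it, $a>d/2$ holds exactly when $T$ is Hilbert–Schmidt, that is, when $(X,C)$ has a square-integrable joint density.

An estimator *attains* a rate $r$ over a model if, for every $\zeta>0$, there is an $R$ such that $\sup\mathbb P(\|\widehat f-f_0\|_{L^2}>Rr)\le\zeta$ for all large $n$. The rate is *unimprovable* if there is a $c>0$ such that every estimator has $\sup\mathbb P(\|\widehat f-f_0\|_{L^2}\ge cr)\ge1/10$ for all large $n$. The suprema are over the model, and both statements are required to hold uniformly in $m$ and $\epsilon$.

**Theorem 3.7** (Minimax rate with a black-box first stage). Let $a>0$ and $\epsilon\in[0,1]$. Consider all distributions satisfying Assumption 3.6, paired with all first stages such that $\|(\widehat T-T)h\|_2\le\epsilon\|h\|_{L^2}$ for bounded $h$. Without knowledge of $\epsilon$, T-CMR attains the rate
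$$\max\big\{n^{-\beta/(2\beta+2a+d)},\ \epsilon^{\beta/a}\big\}.$$
If $a>d/2$ and $M$ is large enough, this rate is unimprovable, whatever the value of $m$.

*Proof sketch.* A difference $h$ of two candidates satisfies $\|Th\|_2\gtrsim\|h\|_{L^2}^{1+a/\beta}$. Once $\|h\|_{L^2}$ exceeds a multiple of $\epsilon^{\beta/a}$, this signal dominates the first-stage error $\epsilon\|h\|_{L^2}$, and Theorem 3.3 applies. The lower bound hides one wavelet level of $T$ from the black box. See Appendices A.4 and A.6. ∎

For comparison, write $b=\beta/a$ for the corresponding source exponent. The first-stage term in the debiased bound of Ghassami et al. (2025, Theorem 4) is at best $\epsilon^{2b/(b+2)}$, although their result does not require a link condition. Our term $\epsilon^b$ is of smaller order for every $b>0$.

### 3.5 A Computationally Efficient Variant of T-CMR

If the first stage is known to be smooth, we can construct it ourselves, and the tournament has a closed-form winner.

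**Assumption 3.8** (First-stage smoothness). For given $s>0$ and $t>-a$, we have $\|Th\|_{H^s}\le M\|h\|_{H^t}$ for all $h\in L^2$. The *effective dimension* of the first stage is
$$q=p\,(a+t)/s.$$

The case $t=\beta$ is the Sobolev form of the smoothness assumption of Kim et al. (2025). The case $t=0$ covers conditional densities that are $s$-smooth in $c$. About $2^{jq}$ instruments suffice to detect the $2^{jd}$ directions of $f_0$ at resolution $j$. The model is empty unless $q\ge d$ (see Appendix A.5). Define
$$r_{m,n}=\max\Big\{n^{-\frac{\beta}{2\beta+2a+d}},\ (mn)^{-\frac{\beta}{2\beta+4a+d+q}}\Big\}.$$

> **Algorithm 2: CE-T-CMR**
>
> 1. Let $j=\lceil\beta^{-1}\log_2(1/r_{m,n})\rceil$, and let $\ell$ be the least integer with $2^{\ell s}\ge2M^{5/2}2^{j(a+t)}$.
> 2. Form the vectors $\boldsymbol\phi=(2^{a|\lambda|}\phi_\lambda)_{|\lambda|\le j}$ and $\boldsymbol\chi=(\chi_\nu)_{|\nu|\le\ell}$.
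> 3. Compute $\widehat G_1=\widehat{\mathbb E}'_m[\boldsymbol\chi(C)\boldsymbol\phi(X)^\top]$, $\widehat G_2=\widehat{\mathbb E}_n[\boldsymbol\chi(C)\boldsymbol\phi(X)^\top]$ and $\widehat y=\widehat{\mathbb E}_n[\boldsymbol\chi(C)Y]$.
> 4. Solve $\widehat G_1^\top\widehat G_2\widehat\theta=\widehat G_1^\top\widehat y$, setting $\widehat\theta=0$ if the matrix is singular.
>
> **Output:** $\widehat f=\widehat\theta^\top\boldsymbol\phi$.

This is a split-sample IV estimator. To relate it to Algorithm 1, put $f_\theta=\theta^\top\boldsymbol\phi$ and use $\boldsymbol\chi^\top\widehat G_1\theta$ in place of $\widehat Tf_\theta$. Then $\widehat{\mathbb E}_n[\psi(\widehat f,f_\theta)]=\frac12(\widehat\theta-\theta)^\top\widehat G_1^\top\widehat G_2(\widehat\theta-\theta)$. Hence $\widehat f$ beats every candidate whenever this quadratic form is positive definite.

**Theorem 3.9** (Minimax rate in both sample sizes). Let $m\ge n$ and $q\ge d$. Over the distributions satisfying Assumptions 3.6 and 3.8, CE-T-CMR attains the rate $r_{m,n}$. If $a>d/2$ and $M$ is large enough, this rate is unimprovable.

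Both statements also hold if the second-stage sample contains only $(Y,C)$. In that case, $\widehat G_1$ and $\widehat G_2$ are computed from the two halves of the first-stage sample.

*Proof sketch.* The noise in $\widehat G_1$ is independent of the noise that it multiplies. The squared error is therefore of order
$$2^{-2j\beta}+\frac{2^{j(2a+d)}}{n}+\frac{2^{j(4a+d+q)}}{mn},$$
and $j$ balances these terms. For the lower bound, each wavelet of level $j$ responds to the instrument through independent random signs on about $2^{jq}$ cells. Its coefficient in $f_0$ can then be learnt only from observations that share a cell. See Appendices A.5 and A.6. ∎

Thus, for $m\ge n$, the classical rate $n^{-\beta/(2\beta+2a+d)}$ is attainable if and only if
$$m\gtrsim n^{(2a+q)/(2\beta+2a+d)}.$$
With a single dataset, this means $q\le2\beta+d$, compared with $q=d$ under maximal smoothness. When $t=\beta$, an analysis that adds the first-stage regression error $m^{-s/(2s+p)}$ to the projected error gives the term $m^{-\beta/(2\beta+2a+q)}$ instead.

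**Example 3.10.** Let $d=a=1$, $\beta=t=2$ and $s=3$, so that $q=p$ is the dimension of the instrument. With $N$ samples, the additive analysis gives $N^{-2/(6+p)}$, which is the classical rate $N^{-2/7}$ only for $p=1$. The minimax rate is $N^{-2/7}$ for all $p\le5$, and $N^{-4/(9+p)}$ for $p>5$.

## 4 Suboptimality for Offline IV Bandit

Let $\widehat\pi(w)$ be an action that maximises $f_{\widehat\theta}(w,\cdot)$.

**Corollary 4.1** (Suboptimality bound). Under the conditions of (3), with probability at least $1-\zeta$ and for every test distribution,
$$\mathrm{subopt}(\widehat\pi)\le\frac{80BL}{\gamma}\sqrt{\frac{d_\theta\log(47L^2/\gamma^2)+\log(2/\zeta)}{n}}.$$

*Proof.* For any policy $\pi$ and context $w$, we have $f_{\widehat\theta}(w,\pi(w))\le f_{\widehat\theta}(w,\widehat\pi(w))$. Therefore $V(\pi)-V(\widehat\pi)\le2\|f_{\widehat\theta}-f_0\|_\infty\le2L|\widehat\theta-\theta_0|$, and (3) applies. ∎

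## 5 Discussion

We have characterised how the first stage limits CMR estimation in three settings. A parametric target needs only constant first-stage accuracy. A nonparametric target pays $\epsilon^{\beta/a}$ for a black-box error $\epsilon$. A smooth first stage learnt from the same dataset leaves the classical rate unchanged until its effective dimension exceeds $2\beta+d$.

The main limitation is computational. T-CMR enumerates a net, whose size is typically exponential in the dimension, and the closed form applies only to linear sieves. The tuning of CE-T-CMR uses the smoothness parameters, and we have not studied adaptation or carried out experiments. The nonparametric lower bounds require $a>d/2$. Finally, Assumption 3.6 with $a>0$ excludes continuous contexts shared by $X$ and $C$. Theorems 3.3 and 3.4 allow such contexts, but we have not determined the exact nonparametric rate in their presence.

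## Bibliography

- Angrist, J. and Krueger, A. (1995). Split-sample instrumental variables estimates of the return to schooling. *J. Bus. Econom. Statist.* 13.
- Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Baquet, G. and Van Bever, G. (2026). Nonparametric instrumental kernel regression: the well- and misspecified setting under general link conditions. arXiv:2611.21391.
- Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.
- Chao, J., Swanson, N., Hausman, J., Newey, W. and Woutersen, T. (2012). Asymptotic distribution of JIVE in a heteroskedastic IV regression with many instruments. *Econometric Theory* 28.
- Chen, J., Chen, D. and Lewis, G. (2020). Mostly harmless machine learning: learning optimal instruments in linear IV models. arXiv:2011.06158.
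- Chen, X. and Christensen, T. (2018). Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. *Quant. Econ.* 9.
- Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27.
- Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* 1.
- Dikkala, N., Lewis, G., Mackey, L. and Syrgkanis, V. (2020). Minimax estimation of conditional moment models. *NeurIPS*.
- Domínguez, M. and Lobato, I. (2004). Consistent estimation of models defined by conditional moment restrictions. *Econometrica* 72.
- Efromovich, S. and Koltchinskii, V. (2001). On inverse problems with unknown operators. *IEEE Trans. Inform. Theory* 47.
- Foster, D. and Syrgkanis, V. (2023). Orthogonal statistical learning. *Ann. Statist.* 51.
- Ghassami, A., Robins, J. and Rotnitzky, A. (2025). Debiased ill-posed regression. arXiv:2505.20787.
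- Hall, P. and Horowitz, J. (2005). Nonparametric methods for inference in the presence of instrumental variables. *Ann. Statist.* 33.
- Hartford, J., Lewis, G., Leyton-Brown, K. and Taddy, M. (2017). Deep IV: a flexible approach for counterfactual prediction. *ICML*.
- Kang, L., Liu, J. and Shi, J. (2026). Flow-based nonparametric instrumental variables regression: estimation, inference, and structural gradient recovery. arXiv:2612.22091.
- Kim, J., Meunier, D., Gretton, A., Suzuki, T. and Li, Z. (2025). Optimality and adaptivity of deep neural features for instrumental variable regression. *ICLR*.
- Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.
- Meunier, D., Li, Z., Christensen, T. and Gretton, A. (2024). Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653.
- Meunier, D., Moulin, A., Wornbard, J., Kostic, V. and Gretton, A. (2025). Demystifying spectral feature learning for instrumental variable regression. arXiv:2506.10899.
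- Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Rev. Econ. Stud.* 89.
- Newey, W. (1990). Efficient instrumental variables estimation of nonlinear models. *Econometrica* 58.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
- Shao, D. (2026). *Learning Optimal and Sample-Efficient Decision Policies with Guarantees*. DPhil thesis, University of Oxford. arXiv:2602.17978.
- van der Laan, L., Kallus, N. and Bibaut, A. (2025). Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wainwright, M. (2019). *High-Dimensional Statistics*. Cambridge University Press.

## Appendix A: Proofs

We write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance. It is jointly convex and subadditive over products, and $\mathrm{TV}\le\mathsf H$. If two densities are both at least $1/2$, then $\mathsf H^2$ is at most their squared $L^2$ distance.

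### A.1 Proof of Proposition 3.1

(a) The loss is nonnegative and vanishes at the interior point $\theta_0$, so its derivative there is zero.

(b) For $|\theta|\le1$ and $g:[0,1]\to[-\frac14,\frac14]$, let $P_{\theta,g}$ have density
$$1+(x+\theta y)\,g(c)\ \ge\ \tfrac12 \tag{5}$$
with respect to the uniform distribution on $\{\pm1\}^2\times[0,1]$. Then $\mathbb E[X\mid C]=g(C)$ and $\mathbb E[Y\mid C]=\theta g(C)$, so (1) holds with $f_\theta(x)=\theta x$.

Take $g\equiv1/4$, $\theta_0=1/2$ and $\widehat F=(1-\epsilon)F_0+\epsilon\,\mathrm{Unif}\{\pm1\}$ in every fold. The DML-CMR objective is $(1/8-\theta(1-\epsilon)/4)^2$. Its minimiser over $[-1,1]$ is $1/(2(1-\epsilon))\ge\theta_0+\epsilon/2$. ∎

### A.2 Proof of Theorem 3.4

Choose a net point $\theta^*$ within $\rho$ of $\theta_0$, and let $f^*=f_{\theta^*}$. Then $\eta\le\|f^*-f_0\|_\infty\le L\rho$. For a net point $\theta$, write $\Delta_\theta=|\theta-\theta_0|$.

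Both $T$ and $\widehat T$ are contractions for $\|\cdot\|_\infty$. Replacing $h=f_0-f_\theta$ by $f^*-f_\theta$ therefore changes each of $\mathbb E[Th\,\widehat Th]$ and $\|\widehat Th\|_2^2$ by at most $2L^2\rho\Delta_\theta+L^2\rho^2$. If $\Delta_\theta\ge14L^2\rho/\gamma^2$, which is at least $14\rho$, it follows that
$$\Gamma(f^*-f_\theta)-8\eta^2\ge\gamma^2\Delta_\theta^2-6L^2\rho\Delta_\theta-11L^2\rho^2\ge\gamma^2\Delta_\theta^2/2.$$
By (2), such a point beats $f^*$ with probability at most $e^{-2\kappa\Delta_\theta^2}$, where $\kappa=n\gamma^2/(512B^2)$.

By comparing volumes, at most $(1+2r/\rho)^{d_\theta}$ net points have $\Delta_\theta\le r$. Using $\max\{1,u/d_\theta\}^{d_\theta/2}\le e^{u/2}$, we obtain
$$\sum_\theta e^{-\kappa\Delta_\theta^2}\le\int_0^\infty e^{-u}\Big(1+\frac{2\sqrt{u/\kappa}}{\rho}\Big)^{d_\theta}du\le2\Big(1+\frac{2\sqrt{d_\theta/\kappa}}{\rho}\Big)^{d_\theta}=:Q.$$
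Let $r=14L^2\rho/\gamma^2+\sqrt{\log(Q/\zeta)/\kappa}$. The probability that some point with $\Delta_\theta>r$ beats $f^*$ is at most $e^{-\kappa r^2}Q\le\zeta$. Otherwise $\mathrm{rad}(f^*)\le r+\rho$, and so $|\widehat\theta-\theta_0|\le r+2\rho$. Since $\sqrt{512}\le23$, this is the first bound. The others follow by substitution. ∎

### A.3 Proof of Proposition 3.5

Split $[0,1]$ into $K$ equal intervals. Let $b_k$ equal $+1$ and $-1$ on the two halves of interval $k$, and zero elsewhere. For $\xi\in\{\pm1\}^K$, put $g_\xi=\gamma+\epsilon\sum_k\xi_kb_k$. Let $\widehat F(\cdot\mid c)$ be the distribution on $\{\pm1\}$ with mean $\gamma$. Since $\|g_\xi\|_2=\sigma$ and $\|g_\xi-\gamma\|_2=\epsilon$, every $P_{\theta,g_\xi}$ in (5) satisfies (4).

Draw $\xi$ uniformly. Given instrument values that lie in distinct intervals, the data have the same law as under $P_{\theta,\gamma}$. The two laws of the data thus differ by at most $(m+n)^2/K$ in total variation, and we choose $K$ to make this at most $1/8$.

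Let $\vartheta=\min\{1,1/(8\gamma\sqrt n)\}$. Under $P_{\pm\vartheta,\gamma}$, the first-stage samples have the same law, and the second-stage samples have $\mathsf H^2\le4n\vartheta^2\gamma^2\le1/16$. Hence the mixtures for $\theta=\pm\vartheta$ are within $1/2$ in total variation. Under one of them, the sign of $\widehat\theta$ is wrong with probability at least $1/4$, and so the same holds for some $\xi$. ∎

### A.4 Upper Bound in Theorem 3.7

Let $\mathcal F$ be the ball of radius $M$ in $H^\beta$. It is uniformly bounded by (W2), since $\beta>d/2$. Put $\delta=n^{-(a+\beta)/(2\beta+2a+d)}$. Let $\mathcal F_n$ be a smallest $\delta$-net of $\mathcal F$ in $H^{-a}$, and let $\mathrm{dist}$ be the $L^2$ distance.

An ellipsoid in $\ell^2$ with semi-axes $\lesssim i^{-\varsigma}$, where $\varsigma>1/2$, has $\delta$-entropy $\lesssim\delta^{-1/\varsigma}$ (Wainwright, 2019, Example 5.12). Taking $\varsigma=(a+\beta)/d$ gives $\log|\mathcal F_n|\lesssim\delta^{-d/(a+\beta)}=n\delta^2$.

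For $h\in\mathcal F-\mathcal F$, Hölder's inequality and the link condition give
$$\|h\|_{L^2}\le\|h\|_{H^{-a}}^{\beta/(a+\beta)}\|h\|_{H^\beta}^{a/(a+\beta)}\lesssim\|Th\|_2^{\beta/(a+\beta)}. \tag{6}$$
Let $r=\max\{\delta^{\beta/(a+\beta)},\epsilon^{\beta/a}\}$, which is the claimed rate. The net point $f^*$ closest to $f_0$ in $H^{-a}$ has $\eta\le M\delta$, and $\|f^*-f_0\|_{L^2}\lesssim r$ by (6).

Suppose that $h=f^*-f$ has $\|h\|_{L^2}>Rr$. By (6),
$$\|Th\|_2\gtrsim R^{a/\beta}\epsilon\|h\|_{L^2}\qquad\text{and}\qquad\|Th\|_2\gtrsim R^{1+a/\beta}\delta.$$
For a large constant $R$, the first inequality gives $\|(\widehat T-T)h\|_2\le\|Th\|_2/2$. The second then gives $\Gamma(h)\ge\frac34\|Th\|_2^2\gtrsim R^2\delta^2$. Enlarging $R$ and applying Theorem 3.3 with $\zeta=e^{-n\delta^2}$, we find that $\|\widehat f-f^*\|_{L^2}\le Rr$ with probability at least $1-e^{-n\delta^2}$. This probability tends to one. ∎

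### A.5 Upper Bound in Theorem 3.9

We use only that $\widehat G_1$ averages $\gtrsim m$ observations and is independent of $\widehat G_2$ and $\widehat y$, each of which averages $\gtrsim n$ observations. The proof therefore covers both sampling schemes.

Let $J\asymp2^{jd}$ and $K\asymp2^{jq}$ be the lengths of $\boldsymbol\phi$ and $\boldsymbol\chi$. Put $\delta=2^{-j(a+\beta)}$ and $S=2^{j(2a+d)}$, so that $|\boldsymbol\phi(x)|^2\lesssim S$ by (W2). The choice of $j$ gives $2^{j(2\beta+2a+d)}\lesssim n$ and $2^{j(2\beta+4a+d+q)}\lesssim mn$. Hence
$$J+SK/m\lesssim n\delta^2,\qquad S\lesssim n\le m,\qquad S\delta^2=2^{j(d-2\beta)}\to0. \tag{7}$$

**Step 1: the population matrix is well conditioned.** Let $G=\mathbb E[\boldsymbol\chi(C)\boldsymbol\phi(X)^\top]$. For $\theta\neq0$, put $u=T(\theta^\top\boldsymbol\phi)$, so that $G\theta=\mathbb E[\boldsymbol\chi(C)u(C)]$. Since $\|\theta^\top\boldsymbol\phi\|_{H^{-a}}=|\theta|$, we have $|\theta|/M\le\|u\|_2\le M|\theta|$. The density bound gives $\mathbb E[\boldsymbol\chi\boldsymbol\chi^\top]\preceq MI$, and therefore
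$$|\mathbb E[\boldsymbol\chi(C)w(C)]|\le M^{1/2}\|w\|_2\quad\text{for every }w. \tag{8}$$
In particular, $|G\theta|\le M^{3/2}|\theta|$.

For the reverse bound, let $\bar u=v^\top\boldsymbol\chi$ be the Lebesgue projection of $u$ onto the span of $\boldsymbol\chi$. Then $|v|\le\|u\|_{L^2}\le M^{1/2}\|u\|_2$. By Assumption 3.8 and the choice of $\ell$,
$$\|u-\bar u\|_2\le M^{1/2}2^{-\ell s}\|u\|_{H^s}\le M^{3/2}2^{-\ell s}2^{j(a+t)}|\theta|\le\|u\|_2/2.$$
Thus $v^\top G\theta=\mathbb E[\bar uu]\ge\|u\|_2^2/2$, and so $|G\theta|\ge|\theta|/(2M^{3/2})$. This also shows that $K\ge J$ for every $j$, which forces $q\ge d$ in any nonempty model.

**Step 2: a second-moment inequality.** Let $V$ be a bounded vector-valued function of one observation. Let $\Delta$ be the centred average of $\boldsymbol\chi(C)V^\top$ over $n'$ observations. If $D$ is a matrix with $K$ rows that is independent of these observations, then
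$$\mathbb E\|D^\top\Delta\|_F^2\le\frac1{n'}\mathbb E\big[|D^\top\boldsymbol\chi(C)|^2|V|^2\big]\le\frac{M\sup|V|^2}{n'}\,\mathbb E\|D\|_F^2. \tag{9}$$
Write $\Delta_i=\widehat G_i-G$. Taking $D=I_K$ and using (7),
$$\mathbb E\|\widehat G_1\|_F^2=\|G\|_F^2+\mathbb E\|\Delta_1\|_F^2\lesssim J+SK/m\lesssim n\delta^2. \tag{10}$$

**Step 3: the linear system is stable.** We have $\widehat G_1^\top\widehat G_2-G^\top G=\widehat G_1^\top\Delta_2+\Delta_1^\top G$. By (7), (9) and (10), its expected squared Frobenius norm is
$$\lesssim S\delta^2+SJ/m\lesssim S\delta^2\to0.$$
By Step 1, $\widehat G_1^\top\widehat G_2$ therefore has an inverse of operator norm $\lesssim1$, with probability tending to one uniformly over the model.

**Step 4: the residual is small.** Let $f^*=\theta^{*\top}\boldsymbol\phi$ be the truncation of $f_0$ at level $j$. Then $\|f^*\|_\infty\lesssim1$, $\|f^*-f_0\|_{L^2}\le M2^{-j\beta}$ and $\|f^*-f_0\|_{H^{-a}}\le M\delta$. By (1) and (8), the vector
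$$z=\mathbb E\widehat y-G\theta^*=\mathbb E[\boldsymbol\chi(C)\,T(f_0-f^*)(C)]$$
has $|z|\lesssim\delta$. Now decompose
$$\widehat G_1^\top(\widehat y-\widehat G_2\theta^*)=G^\top z+\Delta_1^\top z+\widehat G_1^\top(\widehat y-\mathbb E\widehat y)-\widehat G_1^\top\Delta_2\theta^*.$$
The first term has norm $\lesssim\delta$. The second has mean square $\lesssim S|z|^2/m\lesssim\delta^2$, by (9) with $D=z$. The last two have mean square $\lesssim\delta^2$, by (10) and by (9) with $D=\widehat G_1$ and $V=Y$ or $V=f^*(X)$.

On the event of Step 3, the left side equals $\widehat G_1^\top\widehat G_2(\widehat\theta-\theta^*)$. Markov's inequality thus gives $|\widehat\theta-\theta^*|\lesssim\delta/\sqrt\zeta$ with probability at least $1-\zeta$ for large $n$. On that event,
$$\|\widehat f-f_0\|_{L^2}\le2^{ja}|\widehat\theta-\theta^*|+M2^{-j\beta}\lesssim r_{m,n}/\sqrt\zeta.\qquad∎$$

### A.6 Lower Bounds in Theorems 3.7 and 3.9

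Let $a>d/2$. One construction serves both theorems. We let the estimator see full second-stage triples, which can only help it.

**The instruments.** Fix a level $j\ge1$ on $[0,1]^d$, and now let $J\asymp2^{jd}$ be its size. Fix a level $\ell$ on $[0,1]^p$, with its $K\asymp2^{\ell p}$ cells from (W3). Let $b_k$ be $K^{-1/2}$ times a wavelet of level $\ell$ supported in cell $k$. Then $\|b_k\|_\infty\lesssim1$, $\int b_k=0$ and $\int b_k^2=1/K$. For a matrix $\xi\in\{-1,0,1\}^{J\times K}$, set
$$e_\lambda=\sum_{k=1}^K\xi_{\lambda k}b_k,\qquad|\lambda|=j.$$

For the remaining $\lambda\ne0$, we define $e_\lambda$ independently of $\xi$. In each level of $\{\chi_\nu\}$ other than $\ell$, rotate the nonconstant elements by a discrete cosine matrix. Such a matrix of order $i$ is orthogonal with entries at most $\sqrt{2/i}$ in absolute value. By (W1) and (W2), the rotated functions are orthonormal, uniformly bounded and of mean zero.

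List these functions by increasing level, and assign them in turn to the remaining indices $\lambda$, also listed by increasing level. Only one level has been omitted from the first list. By (W1), the level $\ell(\lambda)$ of $e_\lambda$ therefore satisfies
$$2^{p\,\ell(\lambda)}\lesssim2^{d|\lambda|},\qquad|\lambda|\neq j. \tag{11}$$

**The distributions.** For $\omega\in\{\pm1\}^J$ and small constants $c_0,c_1\in(0,1]$, define
$$P_\xi(x,c)=1+c_0\sum_{\lambda\ne0}2^{-a|\lambda|}\phi_\lambda(x)e_\lambda(c),\qquad f_\omega=\alpha\sum_{|\lambda|=j}\omega_\lambda\phi_\lambda,\qquad\alpha=\frac{c_12^{-j\beta}}{\sqrt J}.$$
By (W2), $|P_\xi-1|\lesssim c_0\sum_i2^{i(d/2-a)}$. Since $a>d/2$, we can fix $c_0$ so that $|P_\xi-1|\le1/4$ for all $j,\ell,\xi$. Then $P_\xi$ is a density with uniform marginals. Its operator satisfies $T_\xi1=1$ and $T_\xi\phi_\lambda=c_02^{-a|\lambda|}e_\lambda$ for $\lambda\neq0$.

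We have $\|f_\omega\|_{H^\beta}=c_1$, and $\|f_\omega\|_\infty\le1/4$ for small $c_1$. Let $Y\in\{\pm1\}$, and give $(X,C,Y)$ the density
$$P_{\xi,\omega}(x,c,y)=P_\xi(x,c)+y\,T_\xi f_\omega(c)\ \ge\ \tfrac12$$
with respect to the uniform distribution. Then $\mathbb E[Y\mid C]=T_\xi f_\omega(C)$, so (1) and Assumption 3.6(a) hold with $f_0=f_\omega$.

**The prior.** Draw $\omega$ uniformly. Independently, draw the entries of $\xi$ i.i.d. with values $-1,0,1$ and probabilities $\frac14,\frac12,\frac14$. Call $\xi$ *good* if all $J$ singular values of $\xi/\sqrt K$ lie in $[\frac12,1]$.

We use the following result (Vershynin, 2018, Theorem 4.6.1). If a $K\times J$ matrix has independent, centred, isotropic rows of bounded sub-Gaussian norm, then all its singular values are within $O(\sqrt J+x)$ of $\sqrt K$ with probability at least $1-2e^{-x^2}$. Applied to $\sqrt2\,\xi^\top$, it gives a constant $K_0$ such that $\xi$ is good with probability at least $0.99$ whenever $K\ge K_0J$. We always choose $K$ this large.

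For good $\xi$, orthogonality gives
$$\tfrac{c_0}{2}\|h\|_{H^{-a}}\le\|T_\xi h\|_2\le\|h\|_{H^{-a}}.$$
Hence Assumption 3.6(b) holds for $M\ge2/c_0$. Write $\sigma_j=c_02^{-aj}$.

**Lemma A.1** (Information about one sign). Fix $\lambda$ with $|\lambda|=j$. Let $\bar P_\pm$ be the law of both samples under the prior, given $\omega_\lambda=\pm1$. Then
$$\mathsf H^2(\bar P_+,\bar P_-)\le160\,n\sigma_j^2\alpha^2\min\Big\{1,\frac{(m+n)\sigma_j^2}{K}\Big\}. \tag{12}$$
If $\xi$ is fixed instead of random, then $\mathsf H^2\le4n\sigma_j^2\alpha^2$.

*Proof.* By convexity, we may fix the other coordinates of $\omega$ and the other rows of $\xi$. If row $\lambda$ is also fixed, the first-stage laws agree, and the two densities of a triple differ by $2\sigma_j\alpha y\,e_\lambda(c)$. Since $\|e_\lambda\|_{L^2}\le1$, this gives $\mathsf H^2\le4n\sigma_j^2\alpha^2$. By convexity, the same bound holds for the mixtures. It proves (12) when $\varrho:=4(m+n)\sigma_j^2/K>1$, so assume that $\varrho\le1$.

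Let $Q\ge1/2$ be the density obtained by setting row $\lambda$ to zero. It does not depend on $\omega_\lambda$. Under every law considered, the cells containing the $m+n$ observations are i.i.d. uniform. We condition on these cells, so that $\mathsf H^2$ is the mean of the conditional squared Hellinger distances.

Conditionally, observations in different cells are independent. If $I_k$ indexes the observations in cell $k$, their likelihood ratio with respect to $Q$ is
$$L_k^\pm=\mathbb E_{\xi_{\lambda k}}\prod_{i\in I_k}(1+\xi_{\lambda k}w_i^\pm),\qquad w_i^\pm=\frac{\sigma_jb_k(C_i)\,(\phi_\lambda(X_i)\pm\alpha Y_i)}{Q(X_i,C_i,Y_i)}.$$
For a first-stage pair, the term $\pm\alpha Y_i$ is omitted and $Q$ is replaced by its marginal.

Under $Q$ and given the cells, the pairs $(w_i^+,w_i^-)$ are independent. They are centred because $\int b_k=0$. Since $Q\ge1/2$ and $K\int b_k^2=1$,
$$\mathbb E(w_i^\pm)^2\le2\sigma_j^2(1+\alpha^2)\le4\sigma_j^2,\qquad\mathbb E(w_i^+-w_i^-)^2\le8\sigma_j^2\alpha^2.$$
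Moreover, $w_i^+=w_i^-$ for first-stage pairs.

Each product in $L_k^\pm$ is nonnegative, and $\xi_{\lambda k}=0$ with probability $1/2$. Hence $L_k^\pm\ge1/2$, and cell $k$ contributes at most $\mathbb E_Q(L_k^+-L_k^-)^2$. Write $w_I^\pm=\prod_{i\in I}w_i^\pm$. The odd moments of $\xi_{\lambda k}$ vanish, so
$$L_k^+-L_k^-=\frac12\sum_{I\subseteq I_k,\ |I|\ge2\text{ even}}(w_I^+-w_I^-).$$
The summands are orthogonal under $Q$. Let $n(I)$ be the number of second-stage observations in $I$. Changing one factor at a time gives
$$\mathbb E_Q(w_I^+-w_I^-)^2\le n(I)^2\cdot8\sigma_j^2\alpha^2\,(4\sigma_j^2)^{|I|-1}.$$

A given set of $i$ observations lies in a single cell with probability $K^{1-i}$. In addition,
$$\sum_{|I|=i}n(I)^2\le i\sum_{|I|=i}n(I)=i\,n\binom{m+n-1}{i-1}.$$
Summing over cells and averaging over their assignment, we conclude that
$$\mathsf H^2(\bar P_+,\bar P_-)\le8n\sigma_j^2\alpha^2\sum_{i\ge2}\frac{i\,\varrho^{i-1}}{(i-1)!}\le40\,n\sigma_j^2\alpha^2\varrho,$$
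which is (12). ∎

**From testing to estimation.** Suppose that $\mathsf H^2(\bar P_+,\bar P_-)\le1/4$ for every $\lambda$ of level $j$. For any estimator $\widehat f$, the sign of $\int\widehat f\phi_\lambda$ then differs from $\omega_\lambda$ with probability at least $1/4$. The fraction of wrong signs has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. Each wrong sign adds at least $\alpha^2$ to the squared error. Since $1/7-0.01>1/10$, there are a good $\xi$ and an $\omega$ such that
$$\mathbb P_{\xi,\omega}\big(\|\widehat f-f_\omega\|_{L^2}\ge c_12^{-j\beta}/\sqrt8\big)\ge1/10. \tag{13}$$
The same argument applies when $\xi$ is fixed and good.

**Proof of the lower bound in Theorem 3.9.** Take $j$ as in Algorithm 2. Since $q\ge d$, we can choose $\ell$ so that $K\ge K_0J$ and $K\asymp2^{jq}$.

We first check Assumption 3.8. We have $2^{s\ell}\asymp2^{j(a+t)}$. For $|\lambda|\ne j$, (11) and $q\ge d$ give $2^{s\ell(\lambda)}\lesssim2^{|\lambda|ds/p}\le2^{|\lambda|(a+t)}$. For good $\xi$, therefore,
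$$\|T_\xi h\|_{H^s}^2\le h_0^2+\sum_{\lambda\ne0,\,|\lambda|\ne j}2^{2s\ell(\lambda)-2a|\lambda|}h_\lambda^2+2^{2s\ell-2aj}\sum_{|\lambda|=j}h_\lambda^2\lesssim\|h\|_{H^t}^2.$$
Thus Assumption 3.8 holds for large $M$.

Since $m\ge n$, the right side of (12) is
$$\lesssim c_1^2\min\big\{n\,2^{-j(2\beta+2a+d)},\ mn\,2^{-j(2\beta+4a+d+q)}\big\}.$$
The minimum is at most one because $2^{-j\beta}\le r_{m,n}$. For small $c_1$, we obtain (13) with $2^{-j\beta}\asymp r_{m,n}$. ∎

**Proof of the lower bound in Theorem 3.7.** We treat the two terms separately.

For the first term, let $j\ge1$ be the least integer with $2^{j(2\beta+2a+d)}\ge n$. Fix one good $\xi$ and give the estimator the exact first stage. By Lemma A.1, $\mathsf H^2\le4n\sigma_j^2\alpha^2\lesssim c_1^2$. For small $c_1$, (13) holds with $2^{-j\beta}\asymp n^{-\beta/(2\beta+2a+d)}$.

For the second term, let $\epsilon>0$, and let $j\ge1$ be the least integer with $2^{-aj}\le\epsilon$. Assumption 3.8 is not imposed here, so we may take $\ell$ large enough that the right side of (12) is at most $1/4$. Give the estimator the first stage whose conditional density is $P_\xi$ with $\xi=0$. This first stage does not depend on the draw of $(\xi,\omega)$. For good $\xi$,
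$$\|(\widehat T-T_\xi)h\|_2=\sigma_j\Big\|\sum_{|\lambda|=j}h_\lambda e_\lambda\Big\|_{L^2}\le\epsilon\|h\|_{L^2},$$
so it is admissible. Hence (13) holds with $2^{-j\beta}\asymp\epsilon^{\beta/a}$. ∎
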